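# A single Lyapunov function for punishment and inspection in a feedback-evolving game

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether fines can protect a common resource depends on how fast the resource regrows. Chen and Szolnoki made this precise for a two-strategy replicator equation coupled to a logistic resource. They classified its fixed points by means of five Jacobian matrices and four center manifold reductions. Here we obtain the classification on the feasible states from one identity for a Lyapunov function of Volterra type, valid for all positive parameter values. Exactly one fixed point is stable, and it attracts every initial state in which both strategies and some resource are present. This includes the threshold cases, where the instability reported earlier is caused only by negative fractions or a negative resource. A short supplement treats such infeasible perturbations and thereby recovers the remaining original conclusions.

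## Author summary

Cooperators let a resource recover, but a recovered resource makes cheating more profitable. One might expect this loop to produce lasting oscillations. In the deterministic, well-mixed model with a constant expected fine, it does not. With a suitable measure of the distance from equilibrium, the two halves of the loop cancel, and what remains can only reduce the distance. The same calculation covers depletion, full cooperation, coexistence, and full defection.

## Introduction

The users of a common pool change the resource on which their own payoffs depend. Feedback-evolving games describe this situation by coupling the evolution of strategies to an equation for the environment [1, 2]. Chen and Szolnoki [3] used such a game to study inspection and punishment when the resource grows logistically. Their main result lists the stable and unstable fixed points for every growth rate and every expected fine. It shows that a slowly growing pool collapses under any fine, while a rapidly growing pool survives even full defection. Their proof examines eigenvalues in six parameter regions and then treats five special cases, mostly by center manifold theory.

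Later studies added time delay [4] or tax-based incentives [5]. More general payoffs have been examined by linearization and numerical methods [6]. Global statements for related planar games have been drawn from the Poincaré–Bendixson theorem [7] and the Bendixson–Dulac criterion [8], which are used in addition to a local analysis of the fixed points.

A different approach is classical in population ecology. Volterra's logarithmic function proves global stability for many predator-prey and Lotka–Volterra systems [9–11]. Takeuchi and Adachi [12] applied it to boundary equilibria selected by complementarity inequalities. Hofbauer and Sigmund [13] call such equilibria saturated, and also describe the corresponding relative entropy function for replicator dynamics. A recent preprint [14] uses a Lyapunov argument for a commons with heterogeneous extractors.

In this work we apply these known ideas to the model of Ref. [3]. The type of Lyapunov function is therefore not new. Our contribution is a short proof in which one formula for the equilibrium and one derivative replace the analysis of separate regions and fixed points. The proof also yields global convergence, for which Ref. [3] offered numerical evidence.

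## Materials and methods

We recall the model of Ref. [3]. A fraction $x$ of the $N$ users are cooperators. The resource $y$ has growth rate $r$ and carrying capacity $R_m$. A cooperator takes $b_my/R_m$, while a defector takes $1+\alpha$ times as much and pays a fine $\beta$ with probability $p$. Thus

$$
\dot x=x(1-x)\Big(p\beta-\frac{\alpha b_my}{R_m}\Big),\qquad
\dot y=ry\Big(1-\frac{y}{R_m}\Big)-\frac{Nb_my}{R_m}\,[1+(1-x)\alpha].
$$

We assume only that all parameters are positive. Let $e_c=b_mN/R_m$ and $e_d=(1+\alpha)e_c$ be the gain rates of the two strategies, and put

$$
n=\frac{y}{R_m},\qquad k=\alpha b_m,\qquad \theta=\frac{p\beta}{\alpha b_m},\qquad n_c=1-\frac{e_c}{r},\qquad n_d=1-\frac{e_d}{r}.
$$

With $s=n_c-n_d>0$ and $h(x)=n_d+sx$, the system reads

$$
\dot x=kx(1-x)(\theta-n),\qquad \dot n=rn\,[h(x)-n]. \tag{1}
$$

Here $\theta>0$ is the resource level at which defection breaks even. From now on, states are written as $[x,n]$.

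The feasible states form the set $\Omega=\{0\le x\le1,\ n\ge0\}$. Each of the quantities $u=x,\ 1-x,\ n$ obeys an equation of the form $\dot u=ug$, so it keeps its sign or stays zero. Hence $\Omega$ is invariant. Stability is meant in the sense of Lyapunov. We say *in $\Omega$* when only feasible perturbations are admitted, and *in the plane* when all perturbations are admitted.

The main argument uses one standard fact [15]. If a solution of a smooth autonomous system stays in a compact set, then it exists for all $t\ge0$ and approaches its set of limit points, which is nonempty and invariant.

## Results

### Equilibrium states and their global stability

At a fixed point of Eq. (1) we have $x\in\{0,1\}$ or $n=\theta$, and we have $n=0$ or $n=h(x)$. The fixed points in $\Omega$ are therefore:

- $[0,0]$ and $[1,0]$, always;
- $[1,n_c]$, if $n_c>0$;
- $[0,n_d]$, if $n_d>0$;
- the interior point $[\hat x,\theta]$, if $n_d<\theta<n_c$.

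Here $\hat x$ is the real solution of $h(\hat x)=\theta$, namely

$$
\hat x=\frac{\theta-n_d}{s}=1+\frac1\alpha-\frac{R_mr}{\alpha b_mN}+\frac{p\beta R_mr}{\alpha^2b_m^2N}.
$$

For arbitrary parameters, define $E^*=[x^*,n^*]$ by

$$
x^*=\text{the point of the interval } 0\le x\le 1 \text{ nearest to }\hat x,\qquad n^*=\max\{h(x^*),0\}. \tag{2}
$$

**Theorem.** *For all positive parameter values, $E^*$ is an asymptotically stable fixed point in $\Omega$, and it attracts every solution that starts with $0<x<1$ and $n>0$. Every other fixed point in $\Omega$ is unstable, both in $\Omega$ and in the plane.*

**Proof.** *Two inequalities.* If $n^*<\theta$, then $h(x^*)<h(\hat x)$, so $x^*<\hat x$ and $x^*=1$. If $n^*>\theta$, then $h(x^*)=n^*>h(\hat x)$, so $x^*>\hat x$ and $x^*=0$. Moreover, either $h(x^*)=n^*$ or $h(x^*)<n^*=0$. It follows that $E^*$ is a fixed point and that

$$
(x-x^*)(\theta-n^*)\le0,\qquad (n-n^*)\,[h(x^*)-n^*]\le0\qquad\text{on }\Omega. \tag{3}
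$$

*One identity.* Let $\phi_0(u)=u$. For $a>0$ let $\phi_a(u)=u-a-a\ln(u/a)$, with $\phi_a(0)=+\infty$. On $u\ge0$, each $\phi_a$ is nonnegative, vanishes only at $u=a$, and tends to infinity with $u$. Where it is finite, $\dot u=ug$ implies $\frac{d}{dt}\phi_a(u)=(u-a)g$. Define

$$
V=\frac sk\,\big[\phi_{x^*}(x)+\phi_{1-x^*}(1-x)\big]+\frac1r\,\phi_{n^*}(n).
$$

The rates $g$ for $x$, $1-x$, and $n$ are $k(1-x)(\theta-n)$, $-kx(\theta-n)$, and $r[h(x)-n]$. Hence

$$
\dot V=s(x-x^*)(\theta-n)+(n-n^*)\,[h(x)-n].
$$

Write $h(x)=h(x^*)+s(x-x^*)$ and $n=n^*+(n-n^*)$. The mixed terms $\pm s(x-x^*)(n-n^*)$ cancel, leaving

$$
\dot V=-(n-n^*)^2+s(x-x^*)(\theta-n^*)+(n-n^*)\,[h(x^*)-n^*]. \tag{4}
$$

By Eq. (3), none of these three terms is positive.

*Stability.* For $0<c<\infty$, the sets $\{V\le c\}$ are compact neighborhoods of $E^*$ in $\Omega$, and they shrink to $E^*$ as $c\to0$. Solutions cannot leave them, so $E^*$ is stable in $\Omega$.

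*Convergence.* We use LaSalle's argument [15]. A solution that starts with finite $V$ stays in one of these compact sets, and $V$ decreases to a limit along it. Thus $V$ is constant on its limit set. This set is invariant, so all three terms of Eq. (4) vanish on it. The first term gives $n=n^*$. If $n^*\ne\theta$, the second gives $x=x^*$. If $n^*=\theta$, then $n$ is a positive constant on the limit set, so Eq. (1) gives $h(x)=n^*=h(x^*)$ and again $x=x^*$. The solution therefore converges to $E^*$. This applies near $E^*$ and throughout the interior of $\Omega$, since $V$ is finite there.

*Instability.* Any other fixed point $E\in\Omega$ has interior points of $\Omega$ arbitrarily close to it. Their solutions converge to $E^*$, so they leave the disc of radius $|E-E^*|/2$ about $E$. Hence $E$ is unstable. ∎

To obtain the three regimes of Ref. [3], it remains only to evaluate Eq. (2). In each case below, $E^*$ is stable in $\Omega$ and all the other fixed points are unstable.

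#### Slowly growing resource

If $r\le e_c$, then $n_d<n_c\le0<\theta$. The only fixed points are $[0,0]$ and $[1,0]$. Since $\hat x>1$, we have $E^*=[1,0]$. Defectors disappear, but the resource disappears as well, however large the fine.

#### Moderately growing resource

If $e_c<r\le e_d$, then $n_d\le0<n_c$ and $\hat x>0$. The boundary fixed points are $[0,0]$, $[1,0]$, and $[1,n_c]$.

- For $p\beta\ge\alpha b_m(1-e_c/r)$ we have $\hat x\ge1$. There are three fixed points, and $E^*=[1,n_c]$. Everyone cooperates in the limit, and $y\to R_m-Nb_m/r$.
- For $p\beta<\alpha b_m(1-e_c/r)$ there are four fixed points, and $E^*=[\hat x,\theta]$. The strategies coexist, and $y\to p\beta R_m/(\alpha b_m)$.

#### Rapidly growing resource

If $r>e_d$, then $0<n_d<n_c$, and all four boundary fixed points are present.

- For $p\beta\ge\alpha b_m(1-e_c/r)$ there are four fixed points, and $E^*=[1,n_c]$.
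- For $\alpha b_m(1-e_d/r)<p\beta<\alpha b_m(1-e_c/r)$ there are five, and $E^*=[\hat x,\theta]$.
- For $p\beta\le\alpha b_m(1-e_d/r)$ there are four, and $E^*=[0,n_d]$. Cooperators disappear, yet $y\to R_m-Nb_m(1+\alpha)/r>0$.

## Discussion

The proof rests on the opposite signs of the two couplings. More cooperators raise the growth of the resource, while more resource lowers the advantage of cooperators. The weights in $V$ make these effects cancel. The self-limitation of the resource then supplies the square in Eq. (4), and the two remaining terms account for equilibria on the boundary. Since Eq. (3) need not be strict, threshold parameters require no separate argument.

The thresholds $r=e_c$, $\theta=n_c$, and $\theta=n_d$ nevertheless deserve a comment, because the supporting information of Ref. [3] finds $E^*$ unstable there. That conclusion is correct in the plane, and the SI text below proves it without center manifolds. By the theorem, however, the perturbations responsible have $x<0$, $x>1$, or $y<0$. For feasible states $E^*$ is asymptotically stable at the thresholds too.

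Chen and Szolnoki also suggested varying the relative speed of strategy change and resource change. Multiplying the replicator equation by a positive constant changes only $k$ in Eq. (1). Since $E^*$ does not depend on $k$, the final state is the same at every relative speed.

Our results concern the deterministic model without delay. They do not cover the individual-based simulations of Ref. [3], and a delay is known to be capable of producing sustained oscillations [4].

## Supporting Information

**SI Text.** Perturbations that leave the feasible states (after the references).

## SI text: Perturbations that leave the feasible states

The stability criteria of Ref. [3] refer to the whole plane. The theorem already shows that every feasible fixed point other than $E^*$ is unstable in that sense. Here we prove the remaining statement.

*In the plane, $E^*$ is unstable if $r=e_c$, $\theta=n_c$, or $\theta=n_d$. For all other positive parameter values both of its eigenvalues have negative real parts, so it is asymptotically stable.*

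### 1. Away from the thresholds

By the observations preceding Eq. (3), we have $(1-2x^*)(\theta-n^*)=-|\theta-n^*|$ and $h(x^*)-2n^*=-|h(x^*)|$. In every regime, the Jacobian at $E^*$ is therefore

$$
\begin{bmatrix}-k\,|\theta-n^*| & -kx^*(1-x^*)\\ rsn^* & -r\,|h(x^*)|\end{bmatrix}.
$$

The equality $h(x^*)=0$ would give $n^*=0<\theta$, hence $x^*=1$ and $r=e_c$. So $h(x^*)\neq0$, and the trace is negative. The determinant is

$$
kr\,\big[\,|\theta-n^*|\,|h(x^*)|+sn^*x^*(1-x^*)\big].
$$

If $n^*\ne\theta$, its first term is positive. If $n^*=\theta$, then $h(x^*)=\theta\notin\{n_d,n_c\}$, so $0<x^*<1$ and its second term is positive. Both eigenvalues thus have negative real parts.

### 2. For $r=e_c$

Here $E^*=[1,0]$. On the invariant line $x=1$ we have $\dot n=-rn^2$, which drives every negative $n$ to $-\infty$. Hence $E^*$ is unstable in the plane.

### 3. For $\theta=n_c$ or $\theta=n_d$

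Here $n^*=h(x^*)=\theta$, with $x^*=1$ or $x^*=0$, respectively. Keep $\phi_0(u)=u$ for negative $u$. Then $V$ is smooth on a small closed disc about $E^*$, and Eq. (4) gives $\dot V=-(n-\theta)^2$ on the whole disc. By the convergence step of the theorem, a solution that stays in the disc tends to $E^*$. Along it $V$ decreases to zero, so it must start with $V\ge0$.

However, $V(x,\theta)$ equals $-(s/k)\ln x$ when $x^*=1$, and $-(s/k)\ln(1-x)$ when $x^*=0$. These values are negative for $x>1$ and for $x<0$, respectively. Hence some solutions starting arbitrarily close to $E^*$ leave the disc, and $E^*$ is unstable in the plane. ∎
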